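# Fourier Structure and Low-Frequency Growth of the Trained Neural Tangent Kernel at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper analyses the Neural Tangent Kernel (NTK) of a shallow ReLU network on the unit circle while all layers are being trained. Earlier work proves that the kernel frozen at initialization concentrates on a fixed Fourier block, treats the width $m$ and the sample size $n$ separately, and leaves the evolving kernel open. For gradient flow on the centered model we remove all three restrictions. Let $N=\min(m,n)$. Up to logarithms, the eigenvalues at frequency $k$ have relative error $N^{-1/2}$ and the eigenspace has error $k/\sqrt N$, simultaneously for all $k\le\sqrt N$ and all training times $t\le m/k^2$. The eigenspace rate is optimal in the width. We also compute the expected drift of the kernel at order $1/m$, up to a relative error that vanishes for targets in a high frequency band. For such targets the spectral strength grows on frequencies $0$ and $1$, which the target does not contain, and these two frequencies receive more than 80% of the added trace.

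## 1 Introduction

Neural networks tend to fit low frequencies before high ones. On the circle, the infinite-width NTK explains this spectral bias: its eigenfunctions are Fourier modes, and its eigenvalues $\lambda_k\asymp k^{-2}$ are the rates at which those modes are learned. An actual network has a different kernel, which is random, is evaluated on finitely many points, and moves during training.

Anonymous (2026) studies these three effects. Theorems 4 and 5 of that paper bound the entries of a fixed Fourier block, with absolute errors $O(n^{-1/2})$ at infinite width and $O(m^{-1/2})$ for the frozen kernel with infinite data. Its experiments show that training strengthens frequencies $0$ and $1$ even when the target lacks them. Its formula for the initial velocity does not predict this growth, and it asks for control of the drift.

Standard lazy-training estimates are too coarse for these questions. Neighbouring eigenvalues are about $k^{-3}$ apart, so an absolute error $m^{-1/2}$ resolves eigenspaces only for $k\ll m^{1/6}$. The same error hides a drift of order $1/m$.

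**Contributions.**

- **Concentration of the evolving kernel (Section 4.1).** We prove relative bounds for the trained, sampled, finite-width kernel. They reach frequencies nearly $\sqrt N$ and, on a fixed block, times nearly linear in $m$.
- **A matching lower bound (Section 4.2).** The mean squared misalignment due to width is asymptotic to $\pi^2k^2/(8m)$ already at initialization.
- **A law for the low-frequency growth (Section 5).** We prove the strengthening for targets in a high frequency band, with explicit leading constants.

## 2 Related work

**NTK and fixed-kernel spectral bias.** The NTK is due to Jacot et al. (2018). Basri et al. (2019) and Cao et al. (2019) connect its spectrum to frequency. Bowman & Montúfar (2022) compare the trained residual with its infinite-width limit for smooth activations. Our Lemma 5 starts with a comparison of this kind, but our object is the spectrum of the trained kernel.

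**Relative perturbation theory.** Jirak & Wahl (2018) obtain relative bounds for empirical covariance operators, up to an index near the square root of the sample size. Stankewitz & Wahl (2026) treat kernel matrices. At $t=0$ with one source of randomness, our bounds are of this known type. Lemma 8 adapts their relative-rank idea, and Proposition 2 applies an expansion of Jirak and Wahl. The new difficulty is that trained neurons depend on one another and on the sample.

**Finite width and kernel evolution.** Corrections of order $1/m$ are studied by Dyer & Gur-Ari (2019), Hanin & Nica (2019) and Huang & Yau (2020). Wang et al. (2023) prove invariance of the bulk spectrum at linear width. These works do not locate individual Fourier eigenspaces or give the sign of their drift. We borrow the comparison with independent neurons from mean-field theory (Mei et al., 2018), the balance between layers from Du et al. (2018), and the parity in the output weights from Anonymous (2026).

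## 3 Setup and the continuum reference model

### 3.1 Network and training dynamics

Let $\mu$ be the uniform probability measure on the circle and $\tilde x(\varphi)=(\cos\varphi,\sin\varphi,1)$. A neuron is a vector $\theta=(a,\mathbf w)$, where $\mathbf w=(w,b)$ and $w=\rho(\cos\psi,\sin\psi)$. Its pre-activation, gate and tangent feature are
$$u=\mathbf w\cdot\tilde x,\qquad h=\mathbf 1\{u>0\},\qquad \Psi_\theta=h\,(u,a\tilde x)\in\mathbb R^4 .$$
The network is $f=m^{-1/2}\sum_i a_i(u_i)_+$. The initial neurons $\theta_i=\theta_i(0)$ are independent, with independent $a_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I_2)$, and $b_i=0$.

The training measure $\mu_n$ is the empirical measure of $n$ independent uniform points, or of $n$ equally spaced points, or is $\mu$ itself ($n=\infty$). It is independent of the initialization. A subscript $n$ denotes the inner product or norm of $L^2(\mu_n)$.

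We train the centered model (Chizat et al., 2019), with residual $r_t=f_t-f_0-y$, by gradient flow:
$$\dot\theta_i=-m^{-1/2}\langle r_t,\Psi_{\theta_i(t)}\rangle_n. \tag{1}$$
In (1) the gate may take any value in $[0,1]$ where $u=0$. Our results cover every absolutely continuous solution, chosen measurably when we take expectations. Since $\dot u=0$ at almost every time with $u=0$, the chain rule holds for any such choice. In particular,
$$\tfrac{d}{dt}\tfrac12\|r_t\|_n^2=-\textstyle\sum_i|\dot\theta_i|^2. \tag{2}$$

The tangent kernel is $\Theta_t(\varphi,\varphi')=\frac1m\sum_i\Psi_{\theta_i(t)}(\varphi)\cdot\Psi_{\theta_i(t)}(\varphi')$. It defines operators $T_t^{(m)}$ on $L^2(\mu)$ and $\widehat T_t$ on $L^2(\mu_n)$.

### 3.2 Limiting spectrum, strength and alignment

The operator $T_\infty=\mathbb E T_0^{(m)}$ has eigenfunctions $e_j=e^{\mathrm ij\varphi}$ and eigenvalues $\lambda_j=\lambda_{-j}$. By Theorem 2 of Anonymous (2026),
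$$\lambda_0=\tfrac14+\tfrac3{\pi^2},\qquad \lambda_1=\tfrac14+\tfrac1{\pi^2},\qquad \lambda_k=\begin{cases}\frac{k^2+3}{\pi^2(k^2-1)^2},&k\ge2\text{ even},\\ \frac1{\pi^2k^2},&k\ge3\text{ odd}.\end{cases}$$
Put $\sigma_j=\sqrt{\lambda_j}$ and $\langle j\rangle=1+|j|$. For $k\ge0$, the sequence $1/(\pi\sigma_k)$ increases strictly and equals $k+O(1/\langle k\rangle)$. Hence
$$\sigma_j\asymp\langle j\rangle^{-1},\qquad |\sigma_j^{-1}-\sigma_k^{-1}|\asymp\big||j|-k\big|. \tag{3}$$

Let $\mathcal F_k=\operatorname{span}(e_k,e_{-k})$, of dimension $d_k$. In decreasing order of eigenvalues, frequency $k$ occupies the ranks $I_0=\{1\}$ or $I_k=\{2k,2k+1\}$. Write $\hat\lambda_r(t)$ for the $r$-th largest eigenvalue of $\widehat T_t$.

We use the two diagnostics of Anonymous (2026). The *strength* is $\mu_{\mathcal F_k}(t)=\langle e_k,T_t^{(m)}e_k\rangle$. For the *alignment* $s_k(t)$, project an orthonormal eigenbasis of $\widehat T_t$ onto $\mathcal F_k\subset L^2(\mu_n)$, and let $s_k(t)^2$ be the mean of the $d_k$ largest squared norms.

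## 4 Robustness under training, sampling and finite width

### 4.1 Control along the trajectory

Write $N=\min(m,n)$ and $\ell=\log m$.

**Theorem 1** (Concentration of the evolving kernel). *There is an absolute constant $C_0$ with the following property. Let $y$ be real-analytic, for example a finite Fourier mixture, and let $m\ge m_0(y)$. With probability at least $1-m^{-10}$, the bounds below hold simultaneously for all $k\ge0$ and $t\ge0$ satisfying*
$$\langle k\rangle^2\Big(\frac1N+\frac tm\Big)\le \ell^{-4C_0}. \tag{4}$$

*(a) For $|j|,|p|\le k$,*
$$\big|\langle e_j,T_t^{(m)}e_p\rangle-\lambda_j\delta_{jp}\big|\le \ell^{C_0}\sqrt{\lambda_j\lambda_p/N}.$$

*(b) For $r\in I_k$,*
$$|\hat\lambda_r(t)/\lambda_k-1|\le \ell^{C_0}/\sqrt N.$$

*(c) The alignment satisfies*
$$\sqrt{1-s_k(t)^2}\le \ell^{C_0}\langle k\rangle/\sqrt N .$$

The proof is in Appendices A–C. Part (a) extends Theorem 5 of Anonymous (2026) to positive times and makes it relative, at the cost of logarithms. Parts (b) and (c) include sampling as well. The proof also shows that the training loss is $1/N$, up to logarithms, by time $\ell^4$.

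Training moves the activation boundaries by about $m^{-1/2}$, which is too much to treat as an arbitrary perturbation. The leading part of this motion, however, preserves independence and barely changes the density of the boundaries. We absorb that part into a proxy network and control what remains by the energy identity (2).

### 4.2 Sharpness

**Proposition 2** (Misalignment due to width). *There is an absolute constant $C_1$ such that, if $n=\infty$ and $k,m\to\infty$ with $k\le\sqrt m/\ell^{C_1}$, then*
$$\mathbb E\big[1-s_k(0)^2\big]=(1+o(1))\,\frac{\pi^2k^2}{8m}.$$

Thus the dependence on $k$ and $m$ in Theorem 1(c) is optimal up to logarithms. The proof is in Appendix D.

## 5 Growth of the evolving kernel

We now look below the scale $m^{-1/2}$. Consider a nonzero target
$$y=\sum_{j=J}^{2J}c_j\cos(j\varphi+\vartheta_j),\qquad J\ge2. \tag{5}$$
The mode-absent experiment on the circle in Anonymous (2026) has this form with $J=3$. Define
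$$\mathcal N_t=\sum_{j=J}^{2J}\frac{c_j^2}{2}\,\frac{(1-e^{-\lambda_jt})^2}{\lambda_j}=\mathcal N_t^{\rm ev}+\mathcal N_t^{\rm odd},$$
where the sum is split by the parity of $j$. This is the squared RKHS norm of the function that the limiting model has learned by time $t$.

**Theorem 3** (Expected drift). *Let $n=\infty$, fix $y$ as in (5), and fix $t>0$. For each quantity $Q$ in the table,*
$$\limsup_{m\to\infty}\Big|m\,\mathbb E[Q(t)-Q(0)]-g^{\rm ev}\mathcal N_t^{\rm ev}-g^{\rm odd}\mathcal N_t^{\rm odd}\Big|\le C\,\frac{\log J}{J}\,\mathcal N_t,$$
*where $C$ is an absolute constant.*

| $Q(t)$ | $g^{\rm ev}$ | $g^{\rm odd}$ |
|---|---|---|
| $\mu_{\mathcal F_0}(t)$ | $\frac14+\frac2{\pi^2}$ | $\frac12+\frac2{\pi^2}$ |
| $\mu_{\mathcal F_1}(t)$ | $\frac3{16}+\frac1{\pi^2}$ | $\frac18+\frac2{\pi^2}$ |
| $\operatorname{tr}T_t^{(m)}$ | $\frac54$ | $\frac32$ |

The proof is in Appendix E. The trace on $\mathcal F_0\oplus\mathcal F_1$ is $\mu_{\mathcal F_0}+2\mu_{\mathcal F_1}$. Its share of the last row exceeds $0.82$ in the even column and $0.90$ in the odd column. So once $J$ exceeds an absolute constant and $m$ is large, both expected strengths increase, and together they take more than 80% of the expected increase in the trace.

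For small $t$, $\mathcal N_t$ is of order $t^2$. This agrees with the zero expected initial velocity in Corollary 14 of Anonymous (2026), and explains why a first-order calculation misses the growth.

## 6 Discussion and Conclusion

The Fourier description survives training, sampling and finite width together, for frequencies up to nearly $\sqrt{\min(m,n)}$. Within it, the kernel gains strength mostly on frequencies $0$ and $1$, in proportion to the squared RKHS norm of what has been learned.

The results have limits. At positive times they concern gradient flow on the centered model. We do not claim that the logarithms or the time range in (4) are optimal. Theorem 3 concerns expectations under the population loss, and its error constant is not explicit, so it does not certify the sign at $J=3$. Whether the growth causes the lower loss observed at small widths remains open.

## A Control of the parameter trajectory

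### A.1 Preliminaries

Put $\epsilon=m^{-1/2}$ and $\eta=N^{-1/2}$. Constants $c,C$ are absolute unless subscripted. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le\ell^CY$ for $m\ge m_0(y)$. "With high probability" means outside an event of probability $O(m^{-20})$. The constant $C_0$ is chosen last, larger than all hidden exponents. We may assume $N\ge\ell^{4C_0}$, since otherwise (4) is never satisfied.

The set $\{u>0\}$ is empty, the whole circle, or an arc whose endpoints $\kappa^\pm$ we call *kinks*. In the last case, let $\Psi'_\theta=h\,\partial_\varphi(u,a\tilde x)$. Integration by parts gives, for $j\ne0$,
$$\widehat\Psi_\theta(j)=\frac{\mathrm ia}{2\pi j}\sum_\pm\pm\big(0,\tilde x(\kappa^\pm)\big)e^{-\mathrm ij\kappa^\pm}+\frac{\widehat{\Psi'_\theta}(j)}{\mathrm ij}. \tag{6}$$
The last term is $O(|\theta|/j^2)$, because $\Psi_\theta'$ has total variation $O(|\theta|)$.

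Let $S_L$ be Fourier truncation to $|j|\le L$, and let $d$ be distance on the circle. The classical bound $|\sum_{j>L}\sin(j\varphi)/j|\le C/(1+L|\varphi|)$ on $[-\pi,\pi]$ gives
$$|\widehat\Psi_\theta(j)|\le C|\theta|\sigma_j,\qquad |\Psi_\theta-S_L\Psi_\theta|(\varphi)\le\sum_\pm\frac{C|\theta|}{1+L\,d(\varphi,\kappa^\pm)}. \tag{7}$$
Without kinks, $\Psi_\theta$ has degree at most one, so the first bound holds and the truncation error is zero.

For any choice of gates at $u=0$, we have $|\Psi_\theta|\le\sqrt2|\theta|$ and
$$|\Psi_{\theta'}-\Psi_\theta|\le\sqrt2|\theta'-\theta|+\sqrt2|\theta|\,\mathbf 1\{|u_\theta|\le\sqrt2|\theta'-\theta|\}. \tag{8}$$
Finally, set $q_{jp}(\theta)=\widehat\Psi_\theta(j)\cdot\overline{\widehat\Psi_\theta(p)}$. Then $\langle e_j,T_t^{(m)}e_p\rangle=\frac1m\sum_iq_{jp}(\theta_i(t))$.

**Lemma 4** (Initialization and sample). *With high probability:*

1. *$\max_i|\theta_i|\le\ell$, $\ \frac1m\#\{i:\rho_i^2<\eta\}\lesssim\eta$, and $\frac1m\sum_{\rho_i^2\ge\eta}\rho_i^{-2}\lesssim1$.*
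2. *$\frac1m\#\{i:|u_i(\varphi)|\le\tau\}\lesssim\tau+1/m$ for all $\varphi$ and $\tau\ge0$, and $\sup|\Theta_0-\mathbb E\Theta_0|\lesssim\epsilon$.*
3. *$\mu_n(I)\lesssim|I|+1/N$ for all arcs $I$, and $|\int e_j\,d\mu_n|\lesssim\eta$ for $0<|j|\le N/2$.*
4. *$|\int g\,d(\mu_n-\mu)|\lesssim\eta\operatorname{TV}(g)$ for all $g$ of bounded variation.*

*Proof.* Item 1 follows from Gaussian tails and Bernstein's inequality, since $\rho$ has density $\rho e^{-\rho^2/2}$.

For item 2, each $u_i(\varphi)$ is standard normal. Apply Bernstein's inequality on a grid of mesh $1/m$ in $\varphi,\varphi'$ and $\tau\le1$. The counting bound extends off the grid because each $u_i$ is $\ell$-Lipschitz. It then shows that $\Theta_0$ changes by $\tilde O(1/m)$ within a grid cell. The mean kernel is Lipschitz, so the kernel bound extends too.

For random points, item 3 follows from Bernstein's inequality for $N$ equal arcs and for each $e_j$. Item 4 follows from the Dvoretzky–Kiefer–Wolfowitz and Koksma inequalities. Both items hold deterministically for the other two training measures. □

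### A.2 Comparison with independent neurons

Let $\bar r_t=-e^{-tT_\infty}y$ and $R_t=-\int_0^t\bar r_s\,ds$. Put $t_0=\ell^4$ and $t'=\min(t,t_0)$. Define the *proxy neurons* and the late displacements by
$$\theta_i^\sharp=\theta_i+\epsilon\langle R_{t'},\Psi_{\theta_i}\rangle_{L^2(\mu)},\qquad \xi_i=|\theta_i(t)-\theta_i(t')|.$$
For each $t$, the proxies are independent and identically distributed. Also set
$$D_i=\frac1{N\rho_i}+\xi_i,\qquad \beta=\eta\Big(\frac1N+\frac tm\Big)^{1/2}\ge\frac1N.$$

**Lemma 5** (Trajectory). *On the event of Lemma 4, $\|r_s-\bar r_s\|_n\lesssim\eta$ for $s\le t_0$. For every $t\ge0$,*
$$|\theta_i(t)-\theta_i^\sharp|\lesssim D_i,\qquad|\theta_i(t)|\lesssim1+\xi_i,\qquad\frac1m\sum_i\xi_i^2\lesssim\beta^2 .$$

*Proof.* By (2), $\|r_s\|_n\le\|y\|_\infty$, so
$$|\dot\theta_i|\le\sqrt2\,\epsilon\|y\|_\infty|\theta_i(s)|. \tag{9}$$
Hence $|\theta_i(s)-\theta_i|\lesssim\epsilon$ for $s\le t_0$.

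The residual satisfies $\dot r_s=-\widetilde T_sr_s$, where $\widetilde T_s\succeq0$ is the sampled tangent operator built from the gates used in (1). By (8) and Lemma 4(2), its kernel is uniformly within $\tilde O(\epsilon)$ of $\mathbb E\Theta_0$ for $s\le t_0$. Since $\|\bar r_s\|_{C^1}\le C_y$, Lemma 4(4) gives $\|\widetilde T_s\bar r_s-T_\infty\bar r_s\|_n\lesssim\eta$. Now
$$\partial_s(r_s-\bar r_s)=-\widetilde T_s(r_s-\bar r_s)-(\widetilde T_s\bar r_s-T_\infty\bar r_s),$$
and positivity of $\widetilde T_s$ proves the first claim.

Next, $\theta_i(t')-\theta_i^\sharp$ equals
$$-\epsilon\int_0^{t'}\Big[\langle r_s-\bar r_s,\Psi_{\theta_i(s)}\rangle_n+\langle\bar r_s,\Psi_{\theta_i(s)}-\Psi_{\theta_i}\rangle_n+\int\bar r_s\Psi_{\theta_i}\,d(\mu_n-\mu)\Big]ds.$$
The first and third terms in the bracket are $\tilde O(\eta)$. The second is $\tilde O(\epsilon/\rho_i+1/N)$ by (8) and Lemma 4(3). As $\rho_i\le\ell$, the whole expression is $\tilde O(1/(N\rho_i))$. This gives both bounds on $\theta_i(t)$.

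Finally, analyticity gives $\|\bar r_{t_0}\|_\infty\le C_y\sum_j e^{-c_y|j|-\lambda_j\ell^4}\le1/m$ for large $m$. Thus $\|r_{t_0}\|_n\lesssim\eta$. By Cauchy–Schwarz and (2),
$$\textstyle\sum_i\xi_i^2\le\frac t2\|r_{t_0}\|_n^2\lesssim t\eta^2\le m\beta^2. \qquad\square$$

## B Fourier factorization of the trained Jacobian

### B.1 Concentration of the proxy neurons

Call a neuron *large* if initially $\rho^2\ge\eta$ and $|\theta|\le\ell$.

**Lemma 6** (Proxy estimates). *With high probability, the following hold for all $t$.*

*(a) For $|j|,|p|\le N$,*
$$\Big|\frac1m\sum_{i\ \rm large}q_{jp}(\theta_i^\sharp)-\lambda_j\delta_{jp}\Big|\lesssim\eta\,\sigma_j\sigma_p.$$

*(b) For every $\varrho>0$ and every arc $I$, at most $\tilde O(m\varrho^2|I|+1)$ large neurons have $\rho_i\le\varrho$ and a proxy kink in $I$.*

*Proof.* Fix $t$ and condition on the values $a,\rho$ of a large neuron. The angle $\psi$ remains uniform. As a function of $\psi$, the displacement $\theta^\sharp-\theta$ has $C^1$ norm $\tilde O(\epsilon)$. Moreover $\epsilon/\rho\le N^{-1/4}\le\ell^{-C_0}$. By the implicit function theorem, the proxy has two kinks
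$$\kappa^\pm=\psi\pm\pi/2+\omega^\pm(\psi),\qquad\|\omega^\pm\|_{C^1}\lesssim\epsilon/\rho .$$
In particular, each kink has conditional density at most $2$ with respect to $\mu$.

By (6) and (8), uniformly in $j$,
$$\langle j\rangle\widehat\Psi_{\theta^\sharp}(j)=\frac{\mathrm ia\langle j\rangle}{2\pi j}\sum_\pm\pm\big(0,\tilde x(\psi\pm\tfrac\pi2)\big)e^{-\mathrm ij\kappa^\pm}+g_j(\psi)+\tilde O(\epsilon/\rho).$$
Here $g_j=\langle j\rangle\widehat{\Psi'_\theta}(j)/(\mathrm ij)$. For $j=0$ the sum is omitted and $g_0=\widehat\Psi_\theta(0)$. Differentiating these integrals over the half circle in $\psi$ gives $\|g_j\|_{C^1}\lesssim1$. The same formula holds for the initial neuron, with $\omega^\pm=0$ and no error term.

Multiply the formula for $j$ by the conjugate of the formula for $p$. Terms involving both kinks vanish, because $\tilde x(\psi+\pi/2)\cdot\tilde x(\psi-\pi/2)=0$. Every remaining term that depends on $\omega^\pm$ has the form $g(\psi)e^{\mathrm ij'(\psi+\omega^\pm(\psi))}$, with $j'\in\mathbb Z$ and $\|g\|_{C^1}\lesssim1$. Taking $\psi+\omega^\pm(\psi)$ as the variable of integration gives
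$$\Big|\int g\,e^{\mathrm ij'(\psi+\omega^\pm)}\,d\psi-\int g\,e^{\mathrm ij'\psi}\,d\psi\Big|\le C\|g\|_{C^1}\|\omega^\pm\|_{C^1}\lesssim\epsilon/\rho .$$
This bound does not depend on $j'$. Since $\mathbb E\rho^{-1}<\infty$ and $\mathbb E[|\theta|^2;\text{not large}]\le C\eta$, we obtain
$$\mathbb E[q_{jp}(\theta^\sharp);\text{large}]=\lambda_j\delta_{jp}+\tilde O(\eta\sigma_j\sigma_p).$$

The summands in (a) are independent and $\tilde O(\sigma_j\sigma_p)$, so Hoeffding's inequality proves (a) for fixed $t$. The event counted in (b) has probability at most $C\varrho^2|I|$ per neuron, so Bernstein's inequality proves (b) for fixed $t,\varrho,I$.

The kinks and Fourier coefficients of large proxies are $\tilde O(1)$-Lipschitz in $t$, and they are constant after $t_0$. A union bound over $j,p$, dyadic $\varrho$, and grids of mesh $m^{-3}$ for $t\le t_0$ and the endpoints of $I$ completes the proof. □

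### B.2 The remainder

Give $(\mathbb C^4)^m$ the norm $\|c\|^2=\frac1m\sum_i|c_i|^2$. Define the Jacobian $\mathcal Jc=\frac1m\sum_i\Psi_{\theta_i(t)}\cdot c_i\in L^2(\mu_n)$, so that $\widehat T_t=\mathcal J\mathcal J^*$. Let $L=\lfloor N/4\rfloor$.

**Lemma 7** (Factorization). *On the events of Lemmas 4 and 6, suppose that (4) holds. Then Theorem 1(a) holds, and there are vectors $z_j$ such that*
$$\mathcal J=\sum_{|j|\le L}\sigma_je_jz_j^*+\Delta,$$
$$|\langle z_j,z_p\rangle-\delta_{jp}|\lesssim\eta,\qquad\|\Delta z_j\|_n\lesssim\eta\sigma_k,\qquad\|\Delta\|^2\lesssim\eta\sigma_k^2 .$$

*Proof.* Condition (4) gives $\langle k\rangle\beta\le\eta$. Lemmas 4 and 5 give $\frac1m\sum_{\rm large}D_i^2\lesssim\beta^2$. Call $i$ *regular* if it is large and $D_i^2\le\beta^2/\eta$. By Markov's inequality and the same two lemmas,
$$\frac1m\sum_{i\ \rm irregular}\big(1+|\theta_i(t)|^2\big)\lesssim\eta. \tag{10}$$

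Let $\theta_i^\circ=\theta_i^\sharp$ for regular $i$, and $\theta_i^\circ=\theta_i(t)$ otherwise. Set $(z_j)_i=\overline{\widehat\Psi_{\theta_i^\circ}(j)}/\sigma_j$, so that $|(z_j)_i|\le C|\theta_i^\circ|$. The Gram estimate follows from Lemma 6(a) and (10). The operator $\Delta$ has kernel
$$\Delta(\varphi,i)=\Psi_{\theta_i(t)}(\varphi)-S_L\Psi_{\theta_i^\circ}(\varphi).$$
It suffices to prove $\|\Delta z_j\|_n\lesssim\beta$ and $\|\Delta\|^2\lesssim\beta^2/\eta$. We split $\Delta$ by columns.

*Irregular columns.* By (7), (10) and Lemma 4(3), their squared Hilbert–Schmidt norm is $\tilde O(\eta/N)$, and $\eta/N\le\beta^2/\eta$. The restriction of $z_j$ to these columns has norm $\tilde O(\sqrt\eta)$. Their contribution to $\Delta z_j$ is therefore $\tilde O(1/N)=\tilde O(\beta)$.

*Regular columns.* Put $\delta_i=D_i/\rho_i$, so that $1/N\lesssim\delta_i\le\beta/\eta\le1$. Let $\kappa_i^\pm$ be the proxy kinks. We have $|u_i^\sharp(\varphi)|\ge c\rho_i\min_\pm d(\varphi,\kappa_i^\pm)$. Hence (7), (8) and Lemma 5 give
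$$|\Delta(\varphi,i)|\lesssim\sum_\pm\frac{\delta_i}{\delta_i+d(\varphi,\kappa_i^\pm)} .$$

Divide the regular neurons into $O(\ell^2)$ dyadic classes $D_i\asymp D$, $\rho_i\asymp\varrho$. Within one class, sum over dyadic distances, using Lemma 4(3) and Lemma 6(b):
$$\max_i\int|\Delta(\varphi,i)|\,d\mu_n\lesssim\frac D\varrho,\qquad \sup_\varphi\frac1m\sum_{i\in\rm class}|\Delta(\varphi,i)|\lesssim\varrho D+\frac1m\lesssim\varrho D.$$
The last step uses $\rho_iD_i\ge1/N$. By the Schur test, the operator of this class has norm $\tilde O(D)$. Summing over classes gives, for $c$ supported on regular neurons,
$$\|\Delta c\|_n^2\lesssim\frac1m\sum_iD_i^2|c_i|^2 .$$
The pointwise bound $D_i^2\le\beta^2/\eta$ now gives the operator norm estimate. The mean-square bound on $D_i$ gives the estimate for $\Delta z_j$.

*Proof of Theorem 1(a).* For regular $i$, (8) gives $\|\Psi_{\theta_i(t)}-\Psi_{\theta_i^\sharp}\|_{L^1(\mu)}\lesssim\delta_i$. By Cauchy–Schwarz and Lemma 4(1), $\frac1m\sum_{\rm regular}\delta_i\lesssim\beta$. Using (7),
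$$\big|\langle e_j,T_t^{(m)}e_p\rangle-\sigma_j\sigma_p\langle z_j,z_p\rangle\big|\lesssim(\sigma_j+\sigma_p)\beta\lesssim\eta\sigma_j\sigma_p$$
for $|j|,|p|\le k$. The Gram estimate finishes the proof. □

## C Proof of the spectral estimates

**Lemma 8** (Two-sided relative perturbation). *Let $\mathcal J=\sum_{|j|\le L}\sigma_je_jz_j^*+\Delta$ be a compact operator between Hilbert spaces, and let $0\le k<L$. Suppose that the Gram matrices of $(e_j)$ and $(z_j)$ are entrywise within $\chi$ of the identity, and that*
$$\|\Delta z_j\|\le\chi\sigma_k,\qquad\|\Delta\|^2\le\chi\sigma_k^2,\qquad\varkappa:=\chi\langle k\rangle\log(2L)\le c$$
*for a small absolute constant $c$. Then the singular values of $\mathcal J$ with ranks in $I_k$ are $\sigma_k(1+O(\chi))$. Each corresponding unit left singular vector lies within $C\varkappa$ of $\operatorname{span}(e_k,e_{-k})$.*

*Proof.* For $\alpha=(j,\pm)$, put $\varsigma_\alpha=\pm\sigma_j$. Let $F$ have columns $(e_j,\pm z_j)/\sqrt2$, and let $S=\operatorname{diag}(\varsigma_\alpha)$. Then
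$$\begin{pmatrix}0&\mathcal J\\\mathcal J^*&0\end{pmatrix}=FSF^*+\mathcal R,\qquad\mathcal R=\begin{pmatrix}0&\Delta\\\Delta^*&0\end{pmatrix}.$$
Let $\mathcal C$ be the closed interval of numbers at least as close to $\sigma_k$ as to any other $\sigma_j$. Take an eigenvalue $\zeta\in\mathcal C$ of this block operator, with unit eigenvector $\mathbf v$. Then $\zeta\ge\sigma_k/2$ and $\|\mathcal R\|/\zeta\le2\sqrt\chi\le1/2$.

*Step 1: the eigenvalue.* Set $\gamma=SF^*\mathbf v/\zeta$. Then $(1-\mathcal R/\zeta)\mathbf v=F\gamma$, so $\gamma\ne0$ and $\zeta\gamma=S(1+W)\gamma$, where
$$W=(F^*F-1)+\zeta^{-1}F^*\mathcal RF+\zeta^{-2}F^*\mathcal R^2(1-\mathcal R/\zeta)^{-1}F .$$
The hypotheses bound the entries of all three terms by $C\chi$. Therefore
$$|\zeta-\varsigma_\alpha|\,|\gamma_\alpha|\le C\chi|\varsigma_\alpha|\,\|\gamma\|_1. \tag{11}$$
Let $A=\{(k,+),(-k,+)\}$. By (3),
$$\sum_{\alpha\notin A}\frac{|\varsigma_\alpha|}{|\zeta-\varsigma_\alpha|}\le\sum_{|j|\le L,\ |j|\ne k}\frac{C\langle k\rangle}{\big||j|-k\big|}+\sum_{|j|\le L}\frac{C\langle k\rangle}{\langle j\rangle}\le C\langle k\rangle\log(2L).$$
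Thus $\|\gamma_{A^c}\|_1\le C\varkappa\|\gamma\|_1$. Some $\alpha\in A$ then has $|\gamma_\alpha|\ge\|\gamma\|_1/4$, and (11) gives $|\zeta-\sigma_k|\le C\chi\sigma_k$. The endpoints of $\mathcal C$ lie at distance of order $\sigma_k/\langle k\rangle$ from $\sigma_k$, so they are not eigenvalues.

*Step 2: the eigenvector.* We have $2\ge\|F\gamma\|\ge\frac12\|\gamma_A\|_1-2\|\gamma_{A^c}\|_1$. Hence $\|\gamma\|_1\le C$ and $\|\gamma_{A^c}\|_1\le C\varkappa$. Write
$$\mathbf v=F\gamma+\zeta^{-1}\mathcal RF\gamma+\zeta^{-2}\mathcal R^2\mathbf v .$$
The first component of the middle term involves only the vectors $\Delta z_j$, so it is $O(\chi)$. The last term is also $O(\chi)$. The first component of $\mathbf v$ is the left singular vector divided by $\sqrt2$, which proves the distance bound.

*Step 3: the ranks.* Enlarge both spaces by orthonormal vectors $o_j$. For $\tau\in[0,1]$, replace $e_j$, $z_j$ and $\Delta$ by
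$$\sqrt\tau\,e_j\oplus\sqrt{1-\tau}\,o_j,\qquad\sqrt\tau\,z_j\oplus\sqrt{1-\tau}\,o_j,\qquad\tau\Delta\oplus0 .$$
The hypotheses hold for every $\tau$, so no singular value crosses an endpoint of $\mathcal C$. At $\tau=0$ the singular values in $\mathcal C$ have ranks exactly $I_k$. By continuity the same holds at $\tau=1$. □

*Proof of Theorem 1.* Work on the events of Lemmas 4 and 6, which do not depend on $k$ or $t$. Part (a) is contained in Lemma 7. Lemma 4(3) controls the Gram matrix of $(e_j)_{|j|\le L}$ in $L^2(\mu_n)$. Together with Lemma 7, it verifies the hypotheses of Lemma 8 with $\chi=\ell^C\eta$. Condition (4) makes $\varkappa$ small when $C_0$ is large. Since $\widehat T_t=\mathcal J\mathcal J^*$, parts (b) and (c) follow. □

## D Proof of the lower bound

We use Theorem 4 of Jirak & Wahl (2018), stated here for $T_\infty$ and $k\ge1$. Let $T_\infty+E$ be positive and trace class, and let $\widehat P$ be its spectral projector for the ranks $I_k$. Let $P_j$ project onto $\mathcal F_j$, and choose $k_0$ with $\lambda_{k_0}\le\lambda_k/2$. Suppose that
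$$\|\Pi E\Pi'\|_{\rm HS}^2\le\chi^2\operatorname{tr}(\Pi T_\infty)\operatorname{tr}(\Pi'T_\infty)\quad\text{for }\Pi,\Pi'\in\Big\{P_0,\dots,P_{k_0-1},\sum_{j\ge k_0}P_j\Big\},$$
and that
$$\mathbf r_k:=\sum_{|j|\ne k}\frac{\lambda_j}{|\lambda_j-\lambda_k|}+\frac{2\lambda_k}{\min_{|j|\ne k}|\lambda_j-\lambda_k|}\le\frac1{6\chi}.$$
Then
$$\Big|\|\widehat P-P_k\|_{\rm HS}^2-2\sum_{|p|=k}\sum_{|j|\ne k}\frac{|\langle e_j,Ee_p\rangle|^2}{(\lambda_j-\lambda_k)^2}\Big|\le C\chi^3\mathbf r_k\sum_{|j|\ne k}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}. \tag{12}$$

*Proof of Proposition 2.* Take $E=T_0^{(m)}-T_\infty$ and $k_0\asymp k$. By (7) and Bernstein's inequality, with high probability the entries of $E$ are $\tilde O(\epsilon\sigma_j\sigma_p)$ for $|j|,|p|\le m^2$, and $\tilde O(\sigma_j\sigma_p)$ otherwise. Frequencies above $m^2$ carry a fraction $O(k/m^2)$ of the trace beyond $k_0$. So we may take $\chi=\tilde O(\epsilon)$.

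By (3), $\mathbf r_k\lesssim k$. For $C_1$ large, the hypotheses hold and the right side of (12) is $\tilde O(k^3\epsilon^3)=o(k^2/m)$.

On this event $\|\widehat P-P_k\|_{\rm HS}=o(1)$. The eigenvectors with ranks $I_k$ therefore have the largest overlaps, and $\|\widehat P-P_k\|_{\rm HS}^2=4(1-s_k^2)$. The exceptional event is negligible in expectation, because the double sum in (12) is at most $Ck^6\|E\|^2$ and $\mathbb E\|E\|^4\le C$. Independence of the neurons gives
$$\mathbb E[1-s_k^2]=\frac1m\sum_{|j|\ne k}\frac{\mathbb E|q_{jk}|^2}{(\lambda_j-\lambda_k)^2}+o(k^2/m).$$

Write $j=\pm(k+p)$ with $p\ne0$ fixed. By (6),
$$|q_{jk}|=\frac{a^2}{\pi^2|j|k}\mathbf 1\{p\text{ even}\}+O(|\theta|^2k^{-3}).$$
Since $\mathbb Ea^4=3$, the $j$-th summand divided by $k^2$ tends to $\frac3{4p^2}\mathbf 1\{p\text{ even}\}$. By (3) and (7), it is at most $C/p^2$ for all $p$. Dominated convergence gives the constant
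$$2\sum_{p\ne0\text{ even}}\frac3{4p^2}=\frac{\pi^2}8. \qquad\square$$

## E Proof of the drift formula

Here $y$ and $t$ are fixed, and $m$ is large depending on both. Each quantity in Theorem 3 is $\frac1m\sum_iq(\theta_i(t))$, where $q$ is $q_{00}$, $q_{11}$ or $q_{\rm tr}=\|\Psi_\theta\|^2_{L^2(\mu)}$. In each case $0\le q\le2|\theta|^2$.

Neurons with $\rho$ of order $\epsilon$ have probability of order $1/m$ and move by a constant fraction of $\rho$. They contribute at the order we seek, so a Taylor expansion alone is insufficient. Section E.2 bounds their effect.

### E.1 One-neuron strengths

For $|b|<\rho$, put $\upsilon=b/\rho$. The active arc has half-length $\alpha=\pi/2+\arcsin\upsilon$. Direct integration gives
$$\begin{aligned}\pi^2q_{00}&=\rho^2(\sin\alpha+\upsilon\alpha)^2+a^2(\alpha^2+\sin^2\alpha),\\ \pi^2q_{11}&=\tfrac14\rho^2(\alpha+\upsilon\sin\alpha)^2+a^2\big(\sin^2\alpha+\tfrac12\alpha^2+\tfrac12\upsilon^2\sin^2\alpha\big).\end{aligned}$$
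Let $q^+(a,\mathbf w)=\frac12[q(a,\mathbf w)+q(a,-\mathbf w)]$, which is the part of $q$ even in $\upsilon$. For $|\upsilon|\le1/2$,
$$\begin{aligned}q_{00}^+&=\tfrac1{\pi^2}|\mathbf w|^2+\big(\tfrac14+\tfrac1{\pi^2}\big)a^2+\tfrac14b^2+O(|\theta|^2\upsilon^4),\\ q_{11}^+&=\tfrac1{16}|\mathbf w|^2+\big(\tfrac18+\tfrac1{\pi^2}\big)a^2+\big(\tfrac1{\pi^2}-\tfrac1{16}\big)b^2+O(|\theta|^2\upsilon^4),\\ q_{\rm tr}^+&=\tfrac14|\mathbf w|^2+a^2+\tfrac14b^2.\end{aligned} \tag{13}$$
In the first two lines the terms in $a^2\upsilon^2$ cancel. The last line follows from $u_+^2+(-u)_+^2=u^2$.

Each $q$ has the form $\rho^2F_1(\upsilon)+a^2F_2(\upsilon)$ with $F_1,F_2$ smooth on $(-1,1)$. Hence $|\nabla q|\lesssim\rho^{-1}$ and $|\nabla^2q|\lesssim\rho^{-2}$ when $|\upsilon|\le1/2$ and $|\theta|\lesssim1$.

### E.2 Confinement of a decoupled neuron

Let $U_s(\theta)=-a\langle\bar r_s,u_+\rangle$. The *decoupled neuron* $\bar\theta(s)$ starts at $\theta$ and solves
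$$\dot{\bar\theta}=\epsilon\nabla U_s(\bar\theta)=-\epsilon\langle\bar r_s,\Psi_{\bar\theta}\rangle. \tag{14}$$
Put $M_0=\sum_j|c_j|$ and $M=M_0\min(1,t/J^2)$. By Cauchy–Schwarz and (3),
$$M^2\le C\mathcal N_t/J. \tag{15}$$
Let $\varrho_0=C_*\epsilon(1+|a|)M$, with $C_*$ a large absolute constant. Call a neuron *safe* if initially $|\theta|\le\ell$ and $\rho\ge\varrho_0$. Then
$$\mathbb E[|\theta|^2;\text{unsafe}]\le C\epsilon^2M^2+o(\epsilon^2). \tag{16}$$

**Lemma 9** (Confinement). *For a safe neuron, (14) has a unique solution on $[0,t]$, and*
$$|\bar{\mathbf w}(s)-\mathbf w|\le\tfrac18\min\big(\sqrt{\varrho_0\rho},\,J\varrho_0\big).$$
*Consequently $\mathbb E[|\bar\theta(t)|^2\,\bar\upsilon(t)^4;\mathrm{safe}]\le C\epsilon^2M^2\log J$.*

*Proof.* Work up to the first exit from the convex set
$$\Omega=\{\theta':|\mathbf w'-\mathbf w|\le\rho/4,\ |a'-a|\le1\},$$
on which the vector field is smooth. Let $\nu=\lambda_{2J}/2\asymp J^{-2}$. The $j$-th Fourier coefficients of $u_+$ and $h\tilde x$ are $O(|\mathbf w|/j^2)$ and $O(1/|j|)$. With $B=(1+|a|)M_0$, it follows that on $\Omega$,
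$$|U_s|+\nu^{-1}|\partial_sU_s|\le CB\rho J^{-2}e^{-2\nu s},\qquad|\nabla_{\mathbf w}U_s|\le CBJ^{-1}e^{-2\nu s}.$$
Integrating the second bound gives $|\bar{\mathbf w}-\mathbf w|\le CJ\varrho_0/C_*$.

For the other estimate, use $|\dot{\bar\theta}|^2=\epsilon\big(\frac d{ds}[U_s(\bar\theta)]-\partial_sU_s\big)$. Multiplying by $e^{\nu s}$ and integrating by parts gives $\int e^{\nu s}|\dot{\bar\theta}|^2ds\le C\epsilon B\rho J^{-2}$. Since $\int_0^te^{-\nu s}ds\le C\min(t,J^2)$, Cauchy–Schwarz yields $|\bar\theta(s)-\theta|^2\le C\varrho_0\rho/C_*$.

For large $C_*$ these are the stated bounds. They keep $\bar{\mathbf w}$ within $\rho/8$ of $\mathbf w$. Also $|\bar a-a|\lesssim\epsilon$, so no exit occurs.

Finally, $\bar\upsilon^4\le\min(\varrho_0^2\rho^{-2},J^4\varrho_0^4\rho^{-4})$, and
$$\int_{\varrho_0}^\infty\min(\varrho_0^2\rho^{-2},J^4\varrho_0^4\rho^{-4})\,\rho\,d\rho=\varrho_0^2\big(2\log J+\tfrac12\big).$$
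Use $|\bar\theta|^2e^{-\rho^2/2}\le C(1+a^2)$ and average over $a$. □

### E.3 Replacing trained neurons by decoupled ones

**Lemma 10** (Decoupling). *We have*
$$\mathbb E\,\frac1m\sum_{i\ \rm safe}\big[q(\theta_i(t))-q(\bar\theta_i(t))\big]=o(\epsilon^2).$$

*Proof.* By (9) and its analogue for (14), both trajectories stay below $2|\theta_i|$ in norm. The complement of the event of Lemma 4 is therefore negligible. On that event, Lemma 5 gives $\|r_s-\bar r_s\|\lesssim\epsilon$ for $s\le t$. So $\theta_i(s)$ solves (14) with the additional force
$$-\epsilon\langle r_s-\bar r_s,\Psi_{\theta_i(s)}\rangle=\tilde O(\epsilon^2).$$
On $\Omega$, the field (14) has Lipschitz constant at most $C_y\epsilon\big(1+(1+|a_i|)/\rho_i\big)\le C_{y,t}$. Grönwall's inequality gives $|\theta_i(s)-\bar\theta_i(s)|\lesssim\epsilon^2$. This is $o(\varrho_0)$, so $\theta_i(s)$ stays in $\Omega$ as well.

Safe neurons with $\rho_i<m^{-1/4}$ thus contribute $\tilde O(\epsilon^2)\,\mathbb E[\rho^{-1};\rho<m^{-1/4}]=o(\epsilon^2)$.

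For the other safe neurons, the Lipschitz constant is $\tilde O(m^{-1/4})$. Also $\|\Psi_{\theta_i(s)}-\Psi_{\theta_i}\|_{L^2(\mu)}\lesssim m^{-1/8}$ by (8). Within distance $\tilde O(\epsilon)$ of $\theta_i$, the gradient of $q$ varies by $\tilde O(m^{-1/4}/\rho_i)$. Hence
$$q(\theta_i(t))-q(\bar\theta_i(t))=-\epsilon\int_0^t\big\langle r_s-\bar r_s,\ \nabla q(\theta_i)\cdot\Psi_{\theta_i}\big\rangle\,ds+\tilde O(\epsilon^2m^{-1/8}/\rho_i).$$
Restricted to these neurons, the functions $\nabla q(\theta_i)\cdot\Psi_{\theta_i}$ are independent, odd in $a_i$, and $\tilde O(m^{1/4})$. Their sum divided by $m$ has expected $L^2$ norm $\tilde O(m^{-1/4})$. Both terms therefore contribute $o(\epsilon^2)$. □

### E.4 Size and sign

*Proof of Theorem 3.* By (16) and Lemma 10,
$$\mathbb E[Q(t)-Q(0)]=\mathbb E[q(\bar\theta(t))-q(\theta);\text{safe}]+O(\epsilon^2M^2)+o(\epsilon^2).$$
Since $J\ge2$, the function $\bar r_s$ is orthogonal to the coordinates of $\tilde x$. Hence $U_s(a,-\mathbf w)=U_s(a,\mathbf w)$, and (14) commutes with $\mathbf w\mapsto-\mathbf w$. This map preserves the initial law and the safe set. We may therefore replace $q$ by $q^+$. By Lemma 9, the remainder in (13) contributes $O(\epsilon^2M^2\log J)$.

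It remains to evaluate the quadratic terms. The potential $U_s$ is homogeneous of degree one in each of $a$ and $\mathbf w$, so
$$\bar a(t)^2-a^2=|\bar{\mathbf w}(t)|^2-|\mathbf w|^2=2\epsilon\int_0^tU_s(\bar\theta(s))\,ds.$$
Let $X_s=\langle R_s,\Psi_\theta\rangle$, so that $\nabla U_s(\theta)=\dot X_s$. For each initial $\theta$ with $\rho>0$, as $m\to\infty$,
$$\frac{\bar\theta(s)-\theta}\epsilon\to X_s,\qquad\frac{U_s(\bar\theta(s))-U_s(\theta)}\epsilon\to\dot X_s\cdot X_s .$$
These quotients are bounded by $C_{y,t}|\theta|$ and $C_{y,t}|\theta|^2$. The term $U_s(\theta)$ is odd in $a$, so it has mean zero on the safe set. Dominated convergence gives
$$m\,\mathbb E[\bar a(t)^2-a^2;\text{safe}]\to\mathbb E|X_t|^2=\langle R_t,T_\infty R_t\rangle=\mathcal N_t,$$
$$m\,\mathbb E[\bar b(t)^2;\text{safe}]\to\mathbb E\langle R_t,h\rangle^2=\mathcal N_t^{\rm odd}.$$
The last equality holds because the initial gate has $|\hat h(j)|^2=\lambda_j$ for odd $j\ge3$, and $\hat h(j)=0$ for even $j\ge2$.

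Substituting these limits into (13) gives the table. The total error in $m\,\mathbb E[Q(t)-Q(0)]$ is at most $CM^2\log J+o(1)$, and (15) completes the proof. □
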